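# The Price of Learning Long Memory in AutoRegressive Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Long-Memory AutoRegressive Bandit (LM-ARB), an action-dependent autoregression is observed through a fractional filter of unknown order $d$. So far $d$ has been estimated on the $T^{-1/2}$ scale inherited from passive time series. We ask how accurately it can be estimated by a learner willing to spend regret $R$ in $T$ rounds. For Gaussian noise and any autoregressive order, we show that the local minimax mean squared error is
$$\frac{1+o(1)}{I_0T+J(R/T)\,T\log^2T},$$
where $I_0>0$ is the information generated by optimal play and $J(\rho)\asymp\min(\rho,1)$ is the value of a design problem. The lower bound holds for every budget. An algorithm that knows none of the parameters attains it for $R\ge T^{9/10}$. Hence a learner with sublinear regret can beat the root-$T$ rate, and it can do so exactly when $R\gg T/\log^2T$. Without autoregressive lags we obtain the frontier in closed form. We also treat an unknown moving-average filter of infinite order, where the gain from acting can be polynomial.

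## 1 Introduction

Fractionally integrated (ARFIMA) models describe slowly decaying dependence by a single number, the differencing parameter $d$ (Granger and Joyeux [1980], Hosking [1981]). Anonymous [2025] brought these models to sequential decisions by passing the rewards of an autoregressive bandit (Bacchiocchi et al. [2024]) through the filter $(1-B)^d$. Their algorithm fits $d$ by least squares. Its analysis uses the rate $\sqrt{\log\log t/t}$, taken from the theory of uncontrolled series.

A bandit learner, however, shapes the series it observes. This suggests a question: *how well can it learn $d$, and what does that cost in reward?*

Actions matter for the following reason. The sensitivity of the likelihood to $d$ is governed by the harmonic sum $\sum_jx_{t-j}/j$ of past rewards. Lowering the average reward for a long time moves this sum by order $\log T$. Playing a bad action for a long time is not enough, because the unknown intercept of that action absorbs the shift. The learner must observe the *same* action against different long-run reward levels. We determine the best way to do this.

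### 1.1 Original Contribution

We find the trade-off between regret and the mean squared error of $d$, including the leading constant. The lower bound covers all adaptive policies (Theorem 4.1), and the algorithm `Two-Scale Design` matches it (Theorem 4.2). For example, take unit noise, no autoregressive lags, best mean $\mu$ and largest gap $\Delta$. For $T^{9/10}\le R\le\Delta T/2$, the reciprocal of the optimal error is asymptotic to
$$\Big(\frac{\pi^2}{6}+\mu^2\Big)T+\frac R4\Big(\Delta-\frac RT\Big)\log^2T .$$

With lags, there are instances on which feedback achieves the faster rate and no schedule fixed in advance does (Proposition 5.2). Finally, without lags the rate $1/(\sqrt T\log T)$ survives an unknown moving-average filter of smoothness $s\in(1/2,1]$. The price is exactly a factor $(1-\frac1{2s})^{-2}$ in mean squared error (Theorem 5.3).

### 1.2 Related Work

For an uncontrolled Gaussian ARFIMA series, efficient estimators of $d$ have variance of order $1/T$, and asymptotically $6/(\pi^2T)$ for fractional noise (Dahlhaus [1989], Hualde and Robinson [2011]). If the short-memory component is only $s$-smooth, the minimax rate drops to $T^{-s/(2s+1)}$ (Giraitis et al. [1997]). The recent information calculations of Song [2026] also concern uncontrolled series.

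The rate $1/(\sqrt T\log T)$ is known for the Hurst index of fractional Brownian motion sampled at high frequency with *known* scale. It is lost when the scale is unknown (Coeurjolly and Istas [2001], Brouste and Fukasawa [2018]). Here the effects of all actions are unknown, and the logarithm comes from the design.

Choosing inputs for identification is classical (Mehra [1974]) and has been studied for fractional transfer functions (Abrashov et al. [2017]). Reading an exponent off two distant frequencies is an old engineering idea, and the max–min form of our function $J$ comes from optimal design (Kiefer and Wolfowitz [1959]). In an LM-ARB the actions also change the dynamics, may depend on the state, and incur regret. Input spectra therefore do not describe the available experiments.

Erraqabi et al. [2017] and Simchi-Levi and Wang [2023] trade regret against the estimation of arm means or gaps in bandits without memory. The parameter $d$ behaves differently, since even optimal play is informative about it.

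## 2 Problem Formulation

We recall the model (Section 2.1), state our assumptions (Section 2.2) and criteria (Section 2.3), and define $I_0$ and $J$ (Section 2.4).

**Notation.** $B$ is the backshift operator. Unless declared stationary, sequences vanish for $t\le0$. We write
$$L=\log T,\qquad b=\lceil e^{\sqrt L}\rceil,\qquad \Lambda=-\log(1-B)=\sum_{j\ge1}B^j/j .$$
Constants $c,C$ may depend on the instance but not on $T$ or the policy, and $\tilde O$ hides powers of $L$. A random variable is $O_*(a)$ if its $k$-th moment norm is at most $C_ka$ for every $k$. "With high probability" (w.h.p.) means with probability $1-O(T^{-k})$ for every $k$.

### 2.1 Long-Memory Autoregressive Bandits

There are $n\ge2$ actions and the order is $p\ge0$. In round $t$ the learner chooses $u_t$ and observes $y_t$, where
$$x_t=\phi(u_t)^\top\mathbf z_{t-1}+\varepsilon_t,\qquad \mathbf z_{t-1}=(1,x_{t-1},\dots,x_{t-p})^\top,\qquad y_t=(1-B)^dx_t. \tag{1}$$
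The parameter is $\theta=(d,\phi)$, with $\phi$ stacking the vectors $\phi(u)$. Equation (1) uses the sign convention of Anonymous [2025], under which the persistent case is $d<0$. We allow both signs.

### 2.2 Assumptions

**Assumption 2.1** (Parameter set). $\theta$ lies in the known set $\Theta$ given by $|d|\le\frac12$, $|\phi_0(u)|\le m$, $\phi_i(u)\ge0$ for $i\ge1$, and $\sum_{i\ge1}\phi_i(u)\le\Gamma$, where $0<\Gamma<1$.

**Assumption 2.2** (Noise). The $\varepsilon_t$ are independent standard Gaussians.

**Assumption 2.3** (Instance). The reference instance $\theta_0$ is interior to $\Theta$, and its vectors $\phi(u)$ are pairwise distinct.

The first assumption collects the usual sign, stability and boundedness conditions. The second fixes a likelihood, which is needed for exact constants. The third excludes duplicate actions.

### 2.3 Policy, Regret and Risk

The optimal policy is greedy: it maximizes $\phi(u)^\top\mathbf z_{t-1}$ (Bacchiocchi et al. [2024]). Let $x^*$ be its reward sequence under the same noise, and put $r_t=x_t^*-x_t$. The regret is $\mathbb E\sum_{t\le T}r_t$. We measure it on the true rewards $x_t$, whereas Anonymous [2025] uses the learner's reconstruction of them.

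After $T$ rounds the learner reports $\hat d$. Let $\Theta_T=\{\theta:|\theta-\theta_0|\le T^{-1/3}\}$. The learner has *budget* $R$ if its regret is at most $R$ throughout $\Theta_T$. Its *risk* is $\sup_{\theta\in\Theta_T}\mathbb E_\theta(\hat d-d)^2$.

### 2.4 On the Information about the Differencing Parameter

Let $\Phi_u(z)=1-\sum_{i\ge1}\phi_i(u)z^i$ and $\alpha_u=\Phi_u(1)>0$. Let $\mathbf w_t\in\mathbb R^{n(p+1)}$ contain $\mathbf z_{t-1}$ in the block of $u_t$ and zeros elsewhere. Let $\boldsymbol\iota$ and $\boldsymbol\alpha$ be the vectors, supported on the intercept coordinates, with $\boldsymbol\iota^\top\mathbf w_t=1$ and $\boldsymbol\alpha^\top\mathbf w_t=\alpha_{u_t}$.

Up to terms free of $\theta$, the log-likelihood is $-\frac12\sum_te_t(\theta)^2$, where
$$e_t(\theta)=\Phi_{u_t}(B)(1-B)^{-d}y_t-\phi_0(u_t).$$
At the true parameter,
$$e_t=\varepsilon_t,\qquad \nabla e_t=(g_t,-\mathbf w_t),\qquad g_t=\Phi_{u_t}(B)\Lambda x_t. \tag{2}$$

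**Information from optimal play.** Let $(X_t,U_t,\mathbf W_t)$ be the stationary version of $(x_t,u_t,\mathbf w_t)$ under the greedy policy. Put $\mu=\mathbb EX_0$ and $Y_t=\sum_{j\ge1}(X_{t-j}-\mu)/j$. Define
$$I_0=\min_\beta\mathbb E\big(\Phi_{U_0}(B)Y_0-\beta^\top\mathbf W_0\big)^2+\mu^2\,\mathbb E\alpha_{U_0}^2. \tag{3}$$
The second term comes from starting the process at zero.

**Information bought with regret.** A *control* is a randomized rule that selects $u_t$ from the earlier actions and noises. Under a given $\theta$, every learner induces a control. A control can also be evaluated under a different $\phi$, keeping the same actions and noise.

Let $\mathcal M_N$ be the closure of the set of matrices $N^{-1}\sum_{t\le N}\mathbb E\,\mathbf w_t\mathbf w_t^\top$ over all controls, and let $\mathcal M=\lim_N\mathcal M_N$. We call $M\in\mathcal M$ a *regime*. Its regret per round is $\ell(M)=\mu-\phi^\top M\boldsymbol\iota\ge0$.

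A *design* is a probability measure $\xi$ on $\mathcal M$, and its *cost* is $\int\ell\,d\xi$. Define
$$Q(M,\beta)=(\ell(M)\boldsymbol\alpha-\beta)^\top M(\ell(M)\boldsymbol\alpha-\beta),\qquad J(\rho)=\max_{\xi:\ \mathrm{cost}\le\rho}\ \min_\beta\int Q(M,\beta)\,d\xi(M). \tag{4}$$
Thus $J$ measures the variation in the long-run reward level that the current action and state fail to explain linearly. Neither $I_0$ nor $J$ depends on $d$.

**Lemma 2.4** (Regimes).

1. *$\mathcal M$ exists, is compact and convex, and is within Hausdorff distance $C/N$ of $\mathcal M_N$. Both $\mathcal M$ and $\mu$ are Lipschitz in $\phi$.*
2. *Under any control, the average of $\mathbf w_t\mathbf w_t^\top$ over $\tau$ consecutive rounds is within $O_*(\tau^{-1/4})$ of $\mathcal M$.*
3. *$J$ is concave and nondecreasing, and it is attained by a design with at most $C$ atoms. For $\rho>0$ there is $\beta_\rho$ with $|\beta_\rho|\le C$ such that $\int Q(M,\beta_\rho)\,d\xi\le J(\rho)$ for every design of cost at most $\rho$.*
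4. *At $\theta_0$, we have $I_0>0$ and $c\min(\rho,1)\le J(\rho)\le C\min(\rho,1)$.*

*The constants in parts 1–3 are uniform over $\Theta$.*

Fix a constant $\bar\rho$ that bounds $\mathbb Er_t$ for all controls and parameters. Then $J$ is constant beyond $\bar\rho$.

## 3 Algorithm

`Two-Scale Design` realizes each regime on a time scale $T^{o(1)}$ and changes regime only a bounded number of times. The separation between these two scales produces the factor $\log T$.

> **Algorithm** `Two-Scale Design`
>
> **Input:** horizon $T$ and budget $R$. Put $\rho=\min(R/T,\bar\rho)$.
>
> 1. If $\rho\ge L^{-3}$, set $N=b$ and $T_1=T/L^5$. Otherwise set $N=\lceil T^{1/5}\rceil$ and $T_1=T^{5/6}$. Round $T_1$ and $T_0=T^{2/3}$ up to multiples of $N$, and cut time into *periods* of $N$ rounds.
> 2. Play uniformly at random through round $T_1$. Let $\tilde\theta$ minimize $\sum_{t\le T_0}e_t(\theta)^2$ over a $T^{-2}$-net of $\Theta$ of polynomial size.
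> 3. If $\rho\ge L^{-3}$, solve (4) for $\tilde\theta$ with cost limit $(1-1/L)\rho$, obtaining $\sum_{i\le C}\xi_i\delta_{M_i}$. Choose $N$-round controls $\pi_i$ that realize $M_i$ under $\tilde\theta$ up to $C/N$. Otherwise let $\xi_1=1$, and let $\pi_1$ be the greedy control of $\tilde\theta$ started from zero.
> 4. Divide the remaining periods into consecutive *phases* in proportions $\xi_i$. In each period of phase $i$, run a fresh copy of $\pi_i$, feeding it the residuals $e_t(\tilde\theta)$ in place of the noise.
> 5. With $\mathbf v_t=\nabla e_t(\tilde\theta)$ and $\hat G=\sum_{t>T_0}\mathbf v_t\mathbf v_t^\top$, compute
> $$\hat\theta=\tilde\theta-\hat G^{-1}\sum_{t>T_0}\mathbf v_te_t(\tilde\theta),$$
> or set $\hat\theta=\tilde\theta$ if $\hat G$ is singular. Report the first coordinate, clipped to $[-\frac12,\frac12]$.

Step 5 is the classical one-step correction of a pilot estimate. Step 3 is explicit for $p=0$ (Proposition 5.1). In general it is a planning problem, and we make no claim about its running time.

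## 4 Regret and Estimation Analysis

With $I_0$ and $J$ evaluated at $\theta_0$, put
$$\mathcal I_T(R)=I_0T+J(R/T)\,T\log^2T .$$
The budget $R$ may depend on $T$ arbitrarily. All proofs are in Appendix A.

### 4.1 Lower Bound

**Theorem 4.1.** *Under Assumptions 2.1–2.3, every learner with budget $R$ has risk at least $(1-o(1))/\mathcal I_T(R)$, even if it knows $\theta_0$.*

A policy may vary its behavior on all time scales at once, in response to the noise. To handle this, we write $\Lambda/L$, up to a small error, as block averaging over a random partition of time. Each long block looks like a regime. Jensen's inequality then bounds the information of the policy by the value of one design.

### 4.2 Upper Bound

**Theorem 4.2.** *Under Assumptions 2.1–2.3, let $R\ge T^{9/10}$. For all large $T$, `Two-Scale Design` has budget $R$ and risk at most $(1+o(1))/\mathcal I_T(R)$.*

For $T^{9/10}\le R\le T$, the optimal error is therefore of order $(T+R\log^2T)^{-1/2}$. Three consequences follow.

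- A learner with regret $o(T/\log^2T)$ cannot improve on the risk $1/(I_0T)$ by any constant factor. This covers every algorithm with polynomially sublinear regret.
- Sublinear regret is compatible with beating the root-$T$ rate. For instance, $R=T/\log T$ gives error of order $(T\log T)^{-1/2}$.
- With an unlimited budget, the optimal error is of order $1/(\sqrt T\log T)$.

## 5 Examples and an Extension

### 5.1 Explicit Frontiers

For $p=0$, write $\Delta_u=\mu-\phi_0(u)$ and $\Delta=\max_u\Delta_u$.

**Proposition 5.1** (No lags). *If $p=0$, then $I_0=\pi^2/6+\mu^2$ and*
$$J(\rho)=\tfrac14\rho(\Delta-\rho)\quad(\rho\le\Delta/2),\qquad J(\rho)=\Delta^2/16\quad(\rho\ge\Delta/2).$$
*With $a=\min(\rho/\Delta,\frac12)$, an optimal design has two phases. The first plays only the best action. The second takes a fraction $2a/(1+a)$ of the time and mixes the worst and best actions with frequencies $(1+a)/2$ and $(1-a)/2$.*

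The smallest possible risk is thus $(16+o(1))/(\Delta^2T\log^2T)$.

**Proposition 5.2** (Lags). *Let $p\ge1$.*

1. *Suppose the greedy policy uses every action, as it does for two actions with different lag coefficients. Then $J(\rho)=\kappa\rho+O(\rho^2)$ as $\rho\to0$, where $\kappa=\max_{M\in\mathcal M}\ell(M)\,\boldsymbol\alpha^\top M\boldsymbol\alpha$.*
2. *Suppose all actions have the same stationary mean $\phi_0(u)/\alpha_u$. Then every learner whose actions do not depend on its observations has risk at least $c/T$.*

Theorem 4.2 still applies in the second case. A learner that uses feedback moves the reward level by choosing the persistence according to the current state.

### 5.2 An Unknown Moving-Average Part

Anonymous [2025] proposes adding a moving-average component to the model. We consider $p=0$ and
$$y_t=(1-B)^dA(B)x_t,\qquad A(z)=1+\sum_{j\ge1}a_jz^j,\qquad \sum_{j\ge1}j^s|a_j|\le\tfrac12 .$$
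In this subsection, budget and risk are taken over all such $A$ and over the wider neighborhood $|\theta-\theta_0|\le L^{-4}$. The learner is given $s$ and the crude guess $\theta_0$.

**Theorem 5.3.** *Fix $s\in(\frac12,1]$ and $\rho\in(0,\Delta/2]$. The smallest risk with budget $\rho T$ is*
$$\frac{4+o(1)}{(1-\frac1{2s})^2\,\rho(\Delta-\rho)\,T\log^2T}.$$
*If $\mu=0$, every learner with budget $R$ has risk at least $c/(T^{2s/(2s+1)}+R\log^2T)$.*

So when $\mu=0$, a learner with regret $\tilde O(\sqrt T)$ cannot beat the nonparametric rate $T^{-s/(2s+1)}$. A learner that gives up a small fixed amount of reward per round beats even the parametric rate.

## 6 Conclusion

In an LM-ARB, information about $d$ has two sources that add asymptotically. Optimal play supplies $I_0$ per round, and each unit of regret buys a further amount of order $\log^2T$. Our results concern a fixed instance with Gaussian noise, and the relative errors in the proofs decay slowly. Finite-sample bounds remain open. So do attainability below budget $T^{9/10}$ and the moving-average frontier for $p\ge1$ or $s>1$.

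## References

- S. Abrashov, R. Malti, M. Moze, X. Moreau, F. Aioun, F. Guillemard. Simple and robust experiment design for system identification using fractional models. *IEEE Trans. Automat. Control*, 2017.
- Anonymous. Long-Memory AutoRegressive Bandits. Submitted to NeurIPS, 2025.
- F. Bacchiocchi, G. Genalti, D. Maran, M. Mussi, M. Restelli, N. Gatti, A. M. Metelli. Autoregressive bandits. *AISTATS*, 2024.
- A. Brouste, M. Fukasawa. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist.*, 2018.
- J.-F. Coeurjolly, J. Istas. Cramér–Rao bounds for fractional Brownian motions. *Statist. Probab. Lett.*, 2001.
- R. Dahlhaus. Efficient parameter estimation for self-similar processes. *Ann. Statist.*, 1989.
- A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill, Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. *AISTATS*, 2017.
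- R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- L. Giraitis, P. M. Robinson, A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.*, 1997.
- C. W. J. Granger, R. Joyeux. An introduction to long-memory time series models and fractional differencing. *J. Time Ser. Anal.*, 1980.
- J. R. M. Hosking. Fractional differencing. *Biometrika*, 1981.
- J. Hualde, P. M. Robinson. Gaussian pseudo-maximum likelihood estimation of fractional time series models. *Ann. Statist.*, 2011.
- J. Kiefer, J. Wolfowitz. Optimum designs in regression problems. *Ann. Math. Statist.*, 1959.
- R. K. Mehra. Optimal input signals for parameter estimation in dynamic systems: survey and new results. *IEEE Trans. Automat. Control*, 1974.
- S. Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *C. R. Acad. Sci. Paris*, 2000.
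- D. Simchi-Levi, C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*, 2023.
- Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

## A Omitted Proofs

For random sequences we write $\|a\|_k=(T^{-1}\sum_{t\le T}\mathbb E|a_t|^k)^{1/k}$ and $\|a\|=\|a\|_2$, with inner product $\langle\cdot,\cdot\rangle$. Norms marked $\ell^1$ or $\ell^2$ are the usual unnormalized ones.

### A.1 Proof of Lemma 2.4

Put $\gamma=\Gamma^{1/\max(p,1)}$. If nonnegative sequences satisfy $a_t\le c_t+\Gamma\max_{1\le i\le p}a_{t-i}$, induction gives $a_t\le\sum_{j\ge0}\gamma^jc_{t-j}$. Each map $\mathbf z\mapsto\phi(u)^\top\mathbf z$ is nondecreasing in the lags and $\Gamma$-Lipschitz in their supremum norm, and so is their maximum $f$. This gives four facts.

- **(S1)** Under every control, $|x_t|\le\sum_j\gamma^j(m+|\varepsilon_{t-j}|)=O_*(1)$.
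- **(S2)** Keep either the actions or the greedy rule fixed. Then the effect of the initial state decays as $\gamma^t$. Changing $\phi$ by $\eta$ changes $x_t$ by $O_*(|\eta|)$. The path is a Lipschitz function of the noise in $\ell^2$.
- **(S3)** By monotonicity and induction, $r_t\ge f(\mathbf z_{t-1})-\phi(u_t)^\top\mathbf z_{t-1}\ge0$.
- **(S4)** Starting in the remote past defines $X$, with $x_t^*-X_t=O_*(\gamma^t)$. Gaussian concentration and (S2) give $\sum_jc_j(X_j-\mu)=O_*(\|c\|_{\ell^2})$. In particular, $Y_t$ is well defined.

*Part 1.* Randomizing between controls shows that $\mathcal M_N$ is convex. Fix a control and a time $t_0$. Given the past, the next $N$ actions form a control. Compare the path with the one restarted from zero at $t_0$, with the same actions and noise. By (S2), the conditional mean of
$$N^{-1}\sum_{t_0<t\le t_0+N}\mathbf w_t\mathbf w_t^\top$$
is within $C|\mathbf z_{t_0}|^2/N$ of $\mathcal M_N$.

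Cutting $N'\ge N$ rounds into such pieces puts $\mathcal M_{N'}$ within $C(1/N+N/N')$ of $\mathcal M_N$. Repeating an $N$-round control gives the reverse inclusion. Comparing two indices through a third, much larger one shows that the sets form a Cauchy sequence with the stated rate. Lipschitz dependence follows from (S2).

*Part 2.* Cut the interval into pieces of length $\lfloor\sqrt\tau\rfloor$. The conditional means of the piece averages are within $O_*(\tau^{-1/2})$ of the convex set $\mathcal M$. The deviations from these means are martingale differences of size $O_*(1)$. By Burkholder's inequality their average is $O_*(\tau^{-1/4})$.

*Part 3.* The greedy regime $M^*=\mathbb E\,\mathbf W_0\mathbf W_0^\top$ has $\ell(M^*)=0$. So the designs of cost at most $\rho$ form a nonempty, weakly compact, convex set. The objective in (4) is concave and upper semicontinuous in $\xi$, which gives attainment and concavity. Monotonicity is immediate. The objective and the cost depend only on $\int\ell^kM\,d\xi$ for $k=0,1,2$, so Carathéodory's theorem bounds the number of atoms.

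Taking $\beta=0$ gives $J(\rho)\le C\min(\rho,1)$. The regime $M^\circ$ of uniformly random play satisfies $M^\circ\succeq cI$. The design $\xi^\circ=(1-\eta)\delta_{M^*}+\eta\delta_{M^\circ}$ is feasible for $\eta=c\min(\rho,1)\le\frac12$. Therefore
$$\max_{\xi:\ \mathrm{cost}\le\rho}\int Q(M,\beta)\,d\xi\ \ge\ c\min(\rho,1)\,|\beta-\ell(M^\circ)\boldsymbol\alpha|^2 .$$
By the minimax theorem, the infimum of the left side over $\beta$ equals $J(\rho)$. The display shows that it is attained at some $\beta_\rho$ with $|\beta_\rho|\le C$.

*Part 4.* The lag vector has a density and the $\phi(u)$ are distinct, so the greedy action is almost surely unique. By (S3), $\ell(M^\circ)>0$. The value of $\xi^\circ$ is at least $\eta\min_\beta[Q(M^*,\beta)+Q(M^\circ,\beta)]$. This minimum is positive: the second term vanishes only at $\beta=\ell(M^\circ)\boldsymbol\alpha$, where the first equals $\ell(M^\circ)^2\,\mathbb E\alpha_{U_0}^2$.

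For $I_0$, the coefficient of $X_{-j}$ in $\Phi_u(B)Y_0$ is $\alpha_u/j+O(j^{-2})$. Choose $j>p$ so that it is nonzero for every $u$. The process $X$ is a Markov chain of order $p$ with positive transition density. Hence $X_{-j}$ has a conditional density given all the other coordinates. Those coordinates determine $U_0$ and $\mathbf W_0$, so the residual in (3) is almost surely nonzero. ∎

### A.2 Two Lemmas on the Information of a Control

In this subsection the parameter is $\theta_0$, we have $L^{-3}\le\rho\le\bar\rho$, and the control satisfies $\|r\|_1\le2\rho$. All error terms are uniform over such controls. Hölder's inequality and (S1) give
$$\|r\|^2\le C\rho^{5/6}\le C\rho\sqrt L,\qquad \|r\|_{4/3}\le\|r\|_1^{1/2}\|r\|^{1/2}\le C\rho^{2/3}. \tag{5}$$

Let $\mathcal P$ be an independent random partition of $\mathbb Z$ into blocks of a common length $\tau$, with uniform offset. The probability of $\tau$ is proportional to $1/\tau$ on $[b^2,T/b]$. Extend $r$ by zero outside $[1,T]$, and let $\bar r_t$ be its average over the block containing $t$. Averaging over random grids is a standard device in harmonic analysis (for example, Petermichl [2000]).

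**Lemma A.1** (Random blocks). $\|\Lambda r/L-\mathbb E_{\mathcal P}\bar r\|=o(\sqrt\rho)$.

*Proof.* For fixed $\tau$, averaging over the offset gives convolution with $F_\tau(j)=\tau^{-1}(1-|j|/\tau)_+$, an operator of norm at most one. Comparison with an integral gives
$$\sum_{\tau\le T}\frac{F_\tau(j)}\tau=\frac1{2|j|}+O\Big(\frac1{j^2}+\frac1T\Big)\qquad(0<|j|<T),$$
and the sum is bounded at $j=0$.

For $j\neq0$, the kernel of $\Lambda$ is $\frac1{2|j|}+\frac1{2j}$. By Hilbert's inequality, convolution with $\frac1{2j}$ has norm at most $\pi/2$. So $\Lambda-\sum_{\tau\le T}F_\tau/\tau$ has bounded norm on $\ell^2[1,T]$.

The omitted lengths have total weight $O(\sqrt L)$, and the retained ones have weight $L-O(\sqrt L)$. The norm in the statement is thus at most $CL^{-1/2}\|r\|$. Now apply (5). ∎

Let $\beta^*$ attain the minimum in (3). Let $H_t=\sum_{j\le t}1/j$, and let $\bar H$ be its average over $t\le T$. Define
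$$\beta^\circ=\beta^*+\mu\bar H\boldsymbol\alpha,\qquad D_t(\beta)=\alpha_{u_t}\Lambda r_t/L-\beta^\top\mathbf w_t .$$

**Lemma A.2** (Additivity). *Uniformly in $\beta$,*
$$\|g-(\beta^\circ-L\beta)^\top\mathbf w\|^2=I_0+(1+o(1))L^2\|D(\beta)\|^2+o(1+\rho L^2).$$

*Proof.* Since $x=x^*-r$, the sequence on the left is $\zeta'-LD$, where
$$\zeta_t'=\Phi_{u_t}(B)\Lambda x_t^*-\beta^{\circ\top}\mathbf w_t-(\Phi_{u_t}(B)-\alpha_{u_t})\Lambda r_t .$$
The last term has norm $O(\|r\|)$, because $(1-B)\Lambda$ has a summable kernel. By (S4),
$$\Phi_u(B)\Lambda x_t^*=\Phi_u(B)Y_t+\mu\alpha_uH_t+O_*(t^{-1/2}).$$
The sequence $H_t-\bar H$ has average zero and bounded $\|\cdot\|_4$ norm, and its mean square tends to one. In particular, $\|\zeta'\|\le C$.

It suffices to argue along subsequences. If $\rho L^2\to\infty$, the bound on $\|\zeta'\|$ and Cauchy–Schwarz prove the claim. So suppose that $\rho L^2$ is bounded, and set
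$$\zeta_t=\Phi_{U_t}(B)Y_t-\beta^{*\top}\mathbf W_t+\mu\alpha_{U_t}(H_t-\bar H).$$
Then $\|\zeta\|^2\to I_0$ and $\|\zeta\|_4\le C$. The normal equations for $\beta^*$ give $\langle\zeta,\mathbf W\rangle=0$.

Take $t$ uniform on $[1,T]$. Since $\|r\|_1\to0$, the lags of $x$ approach those of $X$ in probability. By (S3), the suboptimality of $u_t$ also tends to zero. The stationary greedy action is almost surely unique, so the event $\mathcal E=\{u_t=U_t\}$ has probability tending to one. With the moment bounds, this gives
$$\|\zeta'-\mathbf 1_{\mathcal E}\zeta\|\to0,\qquad \|\mathbf 1_{\mathcal E}\mathbf w-\mathbf W\|\to0 .$$

It remains to show that $\langle\mathbf 1_{\mathcal E}\zeta,LD\rangle=o(1+L\|D\|)$. By (5), the contribution of $\Lambda r$ is at most
$$\|\zeta\|_4\|\Lambda r\|_{4/3}\le CL\rho^{2/3}\to0 .$$

Let $\beta_+$ be the restriction of $\beta$ to the actions used by the greedy policy. On $\mathcal E$, only $\beta_+$ enters $D$. Its contribution is $o(L|\beta_+|)$, because $\langle\zeta,\mathbf 1_{\mathcal E}\mathbf w\rangle\to0$. Finally, $\mathbb E|\beta_+^\top\mathbf W_0|$ is a norm of $\beta_+$. So for large $T$,
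$$cL|\beta_+|\le L\|\mathbf 1_{\mathcal E}\beta_+^\top\mathbf w\|_1\le L\|D\|+\|\Lambda r\|_1=L\|D\|+o(1).\qquad∎$$

### A.3 Proof of Theorem 4.1

We use the van Trees inequality with a squared-cosine prior (Gill and Levit [1995]). If a smooth family indexed by $|h|\le h_0$ has Fisher information at most $I$, then every estimator satisfies
$$\sup_{|h|\le h_0}\mathbb E_h(\hat h-h)^2\ge(I+\pi^2/h_0^2)^{-1}. \tag{6}$$

We may assume that $\rho=R/T$ lies in $[L^{-3},\bar\rho]$. Raising it to $L^{-3}$ changes $\mathcal I_T$ by $o(T)$, and budgets beyond $\bar\rho T$ are vacuous.

**Step 1: every control is dominated by a design.** Suppose $\|r\|_1\le(1+o(1))\rho$ under $\theta_0$. By Lemma A.1 and Jensen's inequality,
$$\|D(\beta_\rho)\|\le\big(\mathbb E_{\mathcal P}\|\alpha_u\bar r-\beta_\rho^\top\mathbf w\|^2\big)^{1/2}+o(\sqrt\rho).$$

Consider a block inside $[1,T]$. Let $\hat M$ be its average of $\mathbf w_t\mathbf w_t^\top$, and let $M'$ be the nearest point of $\mathcal M$. Lemma 2.4 gives $\hat M-M'=O_*(b^{-1/2})$. Averaging (1) and using (S4) gives $\bar r=\ell(M')+O_*(b^{-1/2})$. The block average of $(\alpha_{u_t}\bar r-\beta_\rho^\top\mathbf w_t)^2$ is therefore
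$$(\bar r\boldsymbol\alpha-\beta_\rho)^\top\hat M(\bar r\boldsymbol\alpha-\beta_\rho)=Q(M',\beta_\rho)+O_*(b^{-1/2}).$$

The boundary blocks cover a fraction at most $2/b$ of the rounds. Assign them $M'=M^*$. Let $\xi$ be the law of $M'$ for the block containing a uniformly random round. Since $b^{-1/2}=o(\rho)$, its cost is at most $(1+o(1))\rho$. Mixing in a weight $o(1)$ of $M^*$ makes it feasible. As $Q\ge0$, Lemma 2.4 yields
$$\|D(\beta_\rho)\|^2\le(1+o(1))J(\rho).$$
With $\beta_T=\beta^\circ-L\beta_\rho$, Lemma A.2 now gives
$$T\|g-\beta_T^\top\mathbf w\|^2\le(1+o(1))\mathcal I_T(R). \tag{7}$$

**Step 2: a hard line of parameters.** Let $\theta_h=\theta_0+h(1,\beta_T)$ for $|h|\le T^{-2/5}$. These points lie in $\Theta_T$, because $|\beta_T|\le CL$. By (2), the score is a martingale, and the Fisher information is $T\|g-\beta_T^\top\mathbf w\|^2$ computed under $\theta_h$.

Take the control that the learner induces under $\theta_h$, and evaluate it under $\theta_0$. By (S2), its regret changes by $O(T^{2/3})=o(R)$, and $\|g-\beta_T^\top\mathbf w\|$ changes by $O(LT^{-1/3})$. So (7) bounds the information uniformly in $h$. The prior term in (6) is $O(T^{4/5})=o(\mathcal I_T(R))$. ∎

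### A.4 Proof of Theorem 4.2

Fix $\theta\in\Theta_T$. All estimates below are uniform in $\theta$.

On $[1,T]$, the kernel of $\Lambda^ke^{h\Lambda}$ has $\ell^1$ norm $O(L^k)$ when $|h|\le1/L$. Consequently, within distance $1/L$ of $\theta$,
$$|\nabla e_t|+|\nabla^2e_t|\le CL^2\big(1+\max_{t'<t}|\varepsilon_{t'}|\big). \tag{8}$$
Also, $\max_t|\varepsilon_t|\le L$ w.h.p.

**Step 1: w.h.p. the pilot satisfies $|\tilde\theta-\theta|=\tilde O(T^{-1/3})$.** For a net point $\theta'$, put $\delta_t=e_t(\theta')-\varepsilon_t$. This is determined by the past and $u_t$. Hence $\exp(-\frac12\sum\varepsilon_t\delta_t-\frac18\sum\delta_t^2)$ has mean at most one. By Markov's inequality and a union bound, w.h.p. every net point satisfies
$$\sum_{t\le T_0}\delta_t^2\le2\sum_{t\le T_0}\big(e_t(\theta')^2-\varepsilon_t^2\big)+8L^2 .$$
Comparing $\tilde\theta$ with the net point nearest to $\theta$, and using (8), we obtain $\sum_{t\le T_0}\delta_t^2\le CL^2$ at $\theta'=\tilde\theta$.

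For a bound in the other direction, put $h=d-d'$, so that $|h|\le1-c$. Then
$$\delta_t=\sum_{j\ge1}c_j(u_t)x_{t-j}+\phi_0(u_t)-\phi_0'(u_t),\qquad \sum_jc_j(u)z^j=\Phi_u'(z)(1-z)^h-\Phi_u(z).$$
Let $\psi_j=\prod_{i=1}^j\frac{i-1-h}i$ be the coefficients of $(1-z)^h$. For large $j$ we have $c_j(u)=\psi_j(\Phi_u'(1)+O(1/j))$, where $\Phi'_u$ is the polynomial of $\theta'$ and $\Phi'_u(1)\ge1-\Gamma$. So some fixed $j_0>p$ satisfies $|c_{j_0}(u)|\ge c|h|$. For $1\le i\le p$ we have $c_i(u)=\phi_i(u)-\phi_i'(u)+O(|h|)$.

Let $\eta$ be $|h|$ plus the largest error in a lag coefficient. It follows that $\max_{j\le j_0}|c_j(u)|\ge c\eta$ for some $u$.

The pilot actions are independent of the noise. Given these actions and the history up to $t-j_0-1$, the vector $(x_{t-1},\dots,x_{t-j_0})$ is Gaussian with covariance at least $cI$. Given that history alone, $|\delta_t|\ge c\eta$ therefore has probability at least $1/(2n)$. Apply Azuma's inequality at times $j_0+1$ apart and take a union bound. W.h.p., $\sum_{t\le T_0}\delta_t^2\ge cT_0\eta^2$ for all net points.

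At $\tilde\theta$ this forces $\eta=\tilde O(T^{-1/3})$. Then $\delta_t=\phi_0(u_t)-\tilde\phi_0(u_t)+\tilde O(T^{-1/3})$. W.h.p. each action is played at least $T_0/(2n)$ times, so the intercepts obey the same bound.

From now on, condition on a pilot with this accuracy and with noise bounded by $L$. The *ideal control* is the schedule of the algorithm for this fixed $\tilde\theta$, fed with true noise instead of residuals. Evaluate it under $\theta_0$, and define
$$\bar G=\sum_{t\le T}\mathbb E\,(g_t,-\mathbf w_t)(g_t,-\mathbf w_t)^\top,\qquad \bar{\mathcal I}=T\min_\beta\|g-\beta^\top\mathbf w\|^2 .$$

**Step 2: the ideal control has $\bar{\mathcal I}\ge(1-o(1))\mathcal I_T(R)$.** If $\rho<L^{-3}$, then (S2) bounds its regret by $O(T_1+T/N)+\tilde O(T^{2/3})=O(T^{5/6})$. Lemma A.2, applied with $L^{-3}$ in place of $\rho$, gives $\bar{\mathcal I}\ge(I_0-o(1))T$. This suffices.

Now let $\rho\ge L^{-3}$. By (S2), the regret is at most $(1-1/L)\rho T+O(T/L^5)$. Tildes will denote quantities computed for $\tilde\theta$. Put $\ell_t=\tilde\ell(M_i)$ in phase $i$, and $\ell_t=0$ for $t\le T_1$.

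A block of $\mathcal P$ inside one phase contains at least $b-2$ whole periods. Restarting each period from zero makes these periods independent, and changes their average reward by $O_*(1/b)$. So $\bar r_t=\ell_t+O_*(b^{-1/2})$ on such a block. The other blocks cover a fraction $O(L^{-5})$ of the rounds. Lemma A.1 gives, for every $\beta$,
$$\|D(\beta)\|\ge\|\alpha_u\ell_\cdot-\beta^\top\mathbf w\|-o(\sqrt\rho).$$

The uniform rounds ensure that $\|\beta^\top\mathbf w\|^2\ge cL^{-5}|\beta|^2$. So the norm on the right is minimized at some $|\beta|^2\le CL^5$. For such $\beta$, its square is at least
$$(1-o(1))\sum_i\xi_i\tilde Q(M_i,\beta)-O(L^5/b)\ \ge\ (1-o(1))\tilde J((1-1/L)\rho)-o(\rho).$$

To compare $\tilde J$ with $J$, take an optimal design for $\theta_0$ with cost limit $(1-2/L)\rho$. Move its atoms to their nearest points in $\tilde{\mathcal M}$. The resulting design has cost at most $(1-1/L)\rho$ under $\tilde\theta$. Evaluate both designs at the bounded vector that Lemma 2.4(3) provides for $\tilde\theta$. This gives
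$$J((1-2/L)\rho)\le\tilde J((1-1/L)\rho)+\tilde O(T^{-1/3}).$$
By concavity, the left side is at least $(1-2/L)J(\rho)$. Thus $\inf_\beta\|D(\beta)\|^2\ge(1-o(1))J(\rho)$, and Lemma A.2 completes the step.

**Step 3: w.h.p. $\hat G=\bar G+O(T^{4/5})$.** The sequence $(1-B)^{-\tilde d}y$ obeys the recursion (1) with coefficients $\tilde\phi$ and with the residuals $e_t(\tilde\theta)$ as noise.

Let $\omega_k$ list the actions and residuals of period $k$. Clip the residuals to $[-2L,2L]$, run this recursion, and let $G(\omega_1,\omega_2,\dots)$ be the resulting Gram matrix of $(g_t,-\mathbf w_t)$ over $t\le T$. W.h.p. no clipping occurs, and then $\hat G=G+\tilde O(T_0)$. Changing one $\omega_k$ changes the path by $O(NL)$ in $\ell^1$. It therefore changes $G$ by $\tilde O(N)$.

Under the ideal control, the corresponding lists $\omega'_k$ are independent. Put
$$G_k=\mathbb E_{\omega'}G(\omega_1,\dots,\omega_k,\omega'_{k+1},\dots).$$
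The increments of $G_k$ are $\tilde O(N)$, and (S2) gives $G_0=\bar G+\tilde O(T^{2/3})$.

Consider a period after the pilot, given a past with noise bounded by $L$. Its actions follow the ideal rule. Its residuals are conditionally Gaussian with unit variance and means $\delta_t=e_t(\tilde\theta)-\varepsilon_t$. By (8), the Kullback–Leibler divergence of $\omega_k$ from $\omega_k'$ is $\frac12\sum\mathbb E\delta_t^2=\tilde O(NT^{-2/3})$. Pinsker's inequality then bounds the conditional mean of $G_k-G_{k-1}$ by $\tilde O(N^{3/2}T^{-1/3})$.

By Azuma's inequality, w.h.p.
$$G-G_0=\tilde O\big(T_0+T^{2/3}N^{1/2}+\sqrt{TN}\big).$$
Since $N\le\lceil T^{1/5}\rceil$, the claim follows.

**Step 4: the budget.** The expected total reward is $\mathbb E\sum_t\phi^\top\mathbf w_t$. W.h.p., $\sum_t\mathbf w_t$ equals a fixed linear function of $\hat G$, up to $\tilde O(T^{2/3})$. So the actual regret exceeds the bounds in Step 2 by at most $O(T^{4/5})$. In both cases it is at most $R$ for large $T$.

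**Step 5: the risk.** Let $V$ be the quadratic form of $\bar G$ at a vector $(a,\beta)$. Step 2 gives $V\ge cTa^2$. Since $\|g\|\le CL$, it follows that $T\|\beta^\top\mathbf w\|^2\le CL^2V$. The uniform rounds then give $\bar G\succeq cT^{5/6}L^{-2}I$. By Step 3, w.h.p.
$$(1-o(1))\bar G\preceq\hat G\preceq(1+o(1))\bar G .$$
The same holds for $\mathbb E\hat G$, by (8).

Taylor's theorem and (8) give, w.h.p.,
$$e_t(\tilde\theta)=\varepsilon_t+\mathbf v_t^\top(\tilde\theta-\theta)+\tilde O(T^{-2/3}).$$
Put $S=\sum_{t>T_0}\mathbf v_t\varepsilon_t$, and note that $(\bar G^{-1})_{11}=1/\bar{\mathcal I}$. The remainders have $\ell^2$ norm $\tilde O(T^{-1/6})$. Hence, w.h.p.,
$$|\hat d-d|\le|(\bar G^{-1}S)_1|+o(1)\,\bar{\mathcal I}^{-1/2}\big(1+|\bar G^{-1/2}S|\big).$$
Since $S$ is a martingale sum, $\mathbb ESS^\top=\mathbb E\hat G$. The right side therefore has mean square at most $(1+o(1))/\bar{\mathcal I}$. On the exceptional events, including a bad pilot, the error is at most one and contributes negligibly. ∎

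### A.5 Proof of Propositions 5.1 and 5.2

*Proposition 5.1.* For $p=0$, the greedy action is constant and $Y_0=\sum_{j\ge1}\varepsilon_{-j}/j$. This gives $I_0$.

A regime is a distribution over actions. Draw $M\sim\xi$, and then draw $u$ from $M$. We have $\ell=\mathbb E[\Delta_u\mid M]$, and the value of the design is $\mathbb E\operatorname{Var}(\ell\mid u)$. Let $\rho'=\mathbb E\Delta_u\le\rho$ be the cost. Since $\operatorname{Cov}(\ell,\Delta_u)=\operatorname{Var}\ell$, the choice $\beta_u=(\Delta_u+\rho')/2$ gives
$$\mathbb E(\ell-\beta_u)^2=\tfrac14\operatorname{Var}\Delta_u\le\tfrac14\rho'(\Delta-\rho').$$
This proves the upper bound on $J$.

The stated design plays the worst action with probability $a$, so its cost is $a\Delta$. Given the worst action, $\ell$ is constant. Given the best action, $\ell$ equals $(1+a)\Delta/2$ with probability $a/(1+a)$ and is zero otherwise. The value is $a(1-a)\Delta^2/4$, as required. ∎

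*Proposition 5.2.* For part 1, $\beta=0$ gives $J(\rho)\le\kappa\rho$. Let $M$ attain $\kappa$. Put weight $\rho/\ell(M)$ on $M$ and the rest on $M^*$, which is now positive definite. The objective is at least $\kappa\rho-C\rho|\beta|+c|\beta|^2\ge\kappa\rho-C\rho^2$.

For part 2, let $\mu_0$ be the common mean, and condition on the action sequence. Then $x_t-\mu_0$ has mean $O(\gamma^t)$. By (S2), its fluctuation is a linear image of the noise with bounded operator norm. So $\|g-\mu_0\bar H\boldsymbol\alpha^\top\mathbf w\|\le C$. Repeat Step 2 of Section A.3 with $\beta_T=\mu_0\bar H\boldsymbol\alpha$. ∎

### A.6 Proof of Theorem 5.3

**Lower bounds.** Put $\Lambda_K=\sum_{j\le K}B^j/j$, and consider the family
$$d=d_0+h,\qquad A_h=\exp(h\Lambda_K),\qquad \text{means }\phi_0(u)+h\beta_u .$$
The norm $\sum_j(1+j)^s|a_j|$ is submultiplicative, and $\Lambda_K$ has norm $O(K^s)$. So $A_h$ is admissible for $|h|\le cK^{-s}$. The overall filter is $(1-B)^{d_0}\exp(-h(\Lambda-\Lambda_K))$. The Fisher information is therefore $T\|(\Lambda-\Lambda_K)x-\beta_u\|^2$.

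For the first claim, take $h_0=T^{-1/2}$, $K=\lfloor cT^{1/(2s)}\rfloor$ and $L'=\log(T/K)$. For $|\omega|\le\pi$, the symbol $\sum_{K<j\le T}e^{ij\omega}/j$ is within $O(1)$ of the real interval $[0,L']$. To see this, use $e^{ij\omega}=1+O(j|\omega|)$ for $j\le1/|\omega|$, and sum the other terms by parts. Hence $\Lambda-\Lambda_K-L'/2$ has norm at most $L'/2+C$ on $\ell^2[1,T]$.

Choose $\beta_u=L'(\mu-\rho-(\Delta_u-\rho)/2)$. Along the family,
$$x_t=(\mu-\rho)-(\Delta_{u_t}-\rho)+\varepsilon_t+O(LT^{-1/2}).$$
Both $\|(\Lambda-\Lambda_K)1-L'\|$ and $\|(\Lambda-\Lambda_K)\varepsilon\|$ are bounded. It follows that
$$\|(\Lambda-\Lambda_K)x-\beta_u\|\le\tfrac12L'\|\Delta_u-\rho\|+C .$$
Since $(\Delta_u-\rho)^2\le(\Delta-2\rho)\Delta_u+\rho^2$, the budget gives $\|\Delta_u-\rho\|^2\le\rho(\Delta-\rho)+o(1)$. Now apply (6), with $L'\sim(1-\frac1{2s})L$.

For $\mu=0$, take $\beta=0$, $K=\lceil T^{1/(2s+1)}\rceil$ and $h_0=cK^{-s}$. Then $x_t=\varepsilon_t-\Delta_{u_t}$, and the information is at most $C(T/K+RL^2)$. Apply (6) again.

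**Upper bound.** Use the two phases of Proposition 5.1 with $a=\rho/\Delta-1/L$, and put $q=(1+a)/2$. Build the second phase from cycles of length $K=\lceil bT^{1/(2s)}\rceil$. Each cycle is a run of the worst action, taking a fraction $q$ of the cycle, followed by a run of the best action. The slack $1/L$ keeps the regret within budget for large $T$.

Let $n_1$ and $n_2$ count the plays of the best action in the two phases. Then
$$n_1\sim T\frac{1-a}{1+a},\qquad n_2\sim an_1 .$$
Put $c_t=1/n_1$ on the first set of rounds, $c_t=-1/n_2$ on the second, and $c_t=0$ elsewhere. Let $\hat d$ be a root in $|d'-d_0|\le2L^{-4}$ of
$$F(d')=\sum_tc_t(1-B)^{-d'}y_t=\sum_tc_t\,e^{(d'-d)\Lambda}A(B)x_t,$$
or $d_0$ if there is none. In words, $\hat d$ makes the best action look the same in both phases.

Let $m_t=\mathbb Ex_t$, so that $\sum_tc_tm_t=0$. Both $m$ and $c$ have $O(T/K)$ jumps. Since $\frac12<s\le1$,
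$$\|A(B)m-A(1)m\|_{\ell^1}\le CT\sum_j|a_j|\min(1,j/K)\le C\sqrt T\,b^{-s},$$
$$\|A(B)^\top c-A(1)c\|_{\ell^2}\le C(TK)^{-1/2}.$$
Therefore
$$\mathbb EF(d)^2=(1+o(1))A(1)^2\Big(\frac1{n_1}+\frac1{n_2}\Big),\qquad A(1)\ge\tfrac12 .$$

Consider the $i$-th round $t$ of a best-action run in the second phase. Summing over the earlier cycles gives
$$\Lambda\mathbf 1_{\{u=\text{worst}\}}(t)=q\log\frac{t-n_1}K+O\big(1+\log(K/i)\big).$$
Also $\sum_tc_t(\Lambda1)_t=O(1)$. Averaging over these rounds yields
$$\sum_tc_t\Lambda m_t=q\Delta\log(T/K)+O(1).$$

The noise in $F'(d)$ is Gaussian with standard deviation $O(L/\sqrt T)$. On the search interval, $|F''|\le CL^3$ w.h.p. So w.h.p., throughout that interval,
$$F'=(1+o(1))A(1)\,q\Delta\log(T/K).$$
Since $F(d)=\tilde O(T^{-1/2})$ w.h.p., the root exists and is unique. By the mean value theorem,
$$\mathbb E(\hat d-d)^2\le(1+o(1))\frac{1/n_1+1/n_2}{q^2\Delta^2\log^2(T/K)}=\frac{4+o(1)}{(1-\frac1{2s})^2\rho(\Delta-\rho)\,T\log^2T},$$
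uniformly over $A$ and $\theta$. ∎
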